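# Community recovery from a few trajectories of a stochastic block Ornstein–Uhlenbeck process: the exact time exponent for Gaussian weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a few components of a large Ornstein–Uhlenbeck network must be observed before their communities can be recovered. The drift is built from an undirected two-community block model with Gaussian weights, the signal is a fixed factor above the detection threshold, and the noise is a standard Brownian motion. Only $m=d^{\beta+o(1)}\ge2$ of the $d$ components are recorded, with $0\le\beta<1$, at a fixed mesh $\Delta\ge0$ over a span $T=d^\tau$. The critical exponent is
$$\tau_*=1+(1-\beta)/\omega_\Delta .$$
Here $\omega_\Delta$ is the probability that a planar Brownian motion, started at the community eigenvalue of the drift, reaches the imaginary axis before the bulk spectrum and its aliased copies. Below $\tau_*$, no method asymptotically beats guessing. Above $\tau_*$, a filter of the sample autocovariances is as accurate as spectral clustering of the true drift matrix, and no longer record does better. Thus two trajectories of polynomial length suffice at every signal strength above the threshold, and every positive mesh costs a power of $d$ relative to a continuous record. The upper bound for two randomly chosen components extends to symmetric drifts with an isolated community eigenvalue, driven by independent Lévy noises with four moments.

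## 1 Introduction

Latent-group models reduce a large dynamic system to a few classes of variables that interact in similar ways. Guðmundsson and Brownlees (2021) developed this idea for vector autoregressions. Norlyk and Veraart (2026) carried it to continuous time with the stochastic block Ornstein–Uhlenbeck (SBOU) process
$$dY_t=-QY_t\,dt+dL_t,\tag{1.1}$$
whose drift $Q$ is built from a signed, weighted block model. They proved that spectral clustering of an estimate of $Q$ is consistent.

Their theorem requires that all $d$ components be observed, that the group signal dominate the randomness of the network, and that the mesh vanish very quickly. Applications are different. Their own data are hourly records of 125 out of roughly 1,500 locations. They also point out that signal strength is hard to quantify, and they ask whether less frequent sampling is possible. The underlying question is how the time span, the mesh, the number of recorded components and the signal strength can be traded against each other.

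Earlier work addresses parts of this question. Under full observation and a dominant signal, Martin et al. (2026) show that a span of order $d$, up to logarithms, suffices for network autoregressions. Chevallier and Ost (2024) prove nearly matching bounds of that order for a mean-field binary model. With hidden components, Jalali and Sanghavi (2012) and Matta et al. (2019) recover edges between observed nodes, and Wai et al. (2022) give sufficient conditions for clustering low-pass graph signals. To our knowledge, these works do not determine the necessary span under partial observation, or treat a signal comparable to the detection threshold of the network itself.

We answer the question, at the level of exponents, for the undirected two-community model with Gaussian weights and Brownian noise. There are three contributions.

First, we show that the community eigenvector of $Q$ can be estimated at the observed nodes without estimating $Q$. For two randomly chosen nodes, this needs only a symmetric drift with an isolated eigenvalue, and it allows Lévy noise (Theorem 4.1).

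Second, in the Gaussian model we prove that the resulting span
$$T=d\,(d/m)^{1/\omega_\Delta}$$
is optimal up to a factor $d^{o(1)}$ (Theorem 4.2). At this exponent, the error drops from that of guessing to the smallest value attainable from a record of any length.

Third, we show that the mesh changes the exponent, and that the exponent diverges at the detection threshold (Proposition 5.1). So in this model there are spans for which one sampling frequency is useless while a constant multiple of it is optimal.

Several ingredients are classical. Harmonic measure governs the stability of analytic continuation (Trefethen, 2020), and our filter is a standard construction from rational approximation (Saff and Totik, 1997). Polyanskiy et al. (2017) used related complex analysis to find exact exponents in population recovery. Simchowitz et al. (2018) studied the same random matrix under exact matrix-vector queries.

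The main new step is the lower bound. We turn a change of label into a small rotation of one sensor. We then split the rotation into a part that the data cannot detect and a part that the randomness of the network absorbs, in the spirit of Stam's (1959) inequality for Fisher information.

Section 2 introduces the model and Section 3 constructs the filter. Section 4 contains the algorithm and the main results. Section 5 discusses the mesh and the signal strength, and Section 6 concludes. Proofs are in the supplementary material.

## 2 The model, notations and key definitions

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The standard normal distribution function is $\Phi$. A *frame* is a matrix $E$ with orthonormal columns $E_1,E_2,\dots$.

Limits are taken as $d\to\infty$. Positive constants $c,C$ do not depend on $d$ and may change between lines. We write $a\lesssim b$ if $a\le C(\log d)^Cb$, and we put $\ell=\lceil\log^2d\rceil$. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* if its complement has probability $O(d^{-a})$ for every $a$.

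### 2.2 The Gaussian SBOU process

**Definition 1.** Let $z_1,\dots,z_d$ be independent uniform signs, and let $v=z/\sqrt d$. Let $W$ be an independent GOE matrix: it is symmetric, with independent entries $W_{ij}\sim N(0,(1+\mathbf 1_{i=j})/d)$ for $i\le j$. Put
$$J=\lambda vv^\top+W,\qquad Q=\psi_1I+\psi_2J .$$
The *Gaussian SBOU process* is the stationary solution of (1.1), given $Q$, with $L$ a standard Brownian motion. If $Q$ is not positive definite, we set $Y=0$.

Thus $\sqrt d\,J$ is a signed weighted network. Its weights have mean $\lambda/\sqrt d$ within communities and $-\lambda/\sqrt d$ between them. Define
$$K=[\psi_1-2|\psi_2|,\ \psi_1+2|\psi_2|],\qquad q_*=\psi_1+\psi_2(\lambda+1/\lambda).$$

**Assumption 2.1.** The parameters $\lambda>1$, $\psi_1$ and $\psi_2\ne0$ are fixed and known, and $K\cup\{q_*\}\subset(0,\infty)$.

Under this assumption, one eigenvalue $q_\circ$ of $Q$ converges to $q_*$, and the others fill $K$ (Lemma A.1). We call $K$ the *bulk*. We write $u$ for a unit eigenvector belonging to $q_\circ$, and $P=I-uu^\top$.

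**Assumption 2.2.** Only the components in $S=\{1,\dots,m\}$ are observed, where $m\ge2$ and $m=d^{\beta+o(1)}$ for a fixed $\beta\in[0,1)$. The observation times are $[0,T]\cap\Delta\mathbb Z$ if $\Delta>0$, and all of $[0,T]$ if $\Delta=0$. The mesh $\Delta$ is fixed, and $T=d^\tau$ for a fixed $\tau>0$.

**Remark 2.1.** The value $\lambda=1$ is the detection, or Kesten–Stigum, threshold. For $\lambda\le1$, the product $z_1z_2$ cannot asymptotically be guessed better than by chance, even if $J$ is known (Deshpande et al., 2017).

**Remark 2.2.** Definition 1 is a weak-signal counterpart of the model of Norlyk and Veraart, not a special case of it. Their network is directed and normalised by absolute degrees, and under their assumptions the bulk shrinks to a point. Here the bulk and the community eigenvalue are on the same scale.

### 2.3 Harmonic measure

**Definition 2.** Let $K\subset(0,\infty)$ be a nondegenerate compact interval. Put $K_0=K$, and $K_\Delta=K+(2\pi i/\Delta)\mathbb Z$ for $\Delta>0$. For $\operatorname{Re}q>0$, let $\omega_\Delta(q)$ be the probability that a planar Brownian motion started at $q$ hits the imaginary axis before $K_\Delta$. We abbreviate $\omega_\Delta=\omega_\Delta(q_*)$.

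The set $K_\Delta$ consists of the complex rates that look like a bulk rate when sampled at mesh $\Delta$.

For $\Delta>0$, the map $\zeta=e^{-\Delta q}$ sends the right half-plane onto the punctured unit disc. The preimage of the interval $\widetilde K=e^{-\Delta K}$ is $K_\Delta$. By conformal invariance and the representation of hitting probabilities as Green potentials (Port and Stone, 1978), there is a finite positive measure $\nu$ on $\widetilde K$ such that
$$1-\omega_\Delta(q)=\int\log\Big|\frac{1-x\zeta}{\zeta-x}\Big|\,\nu(dx).\tag{2.1}$$
The right side equals one everywhere on $\widetilde K$. Formula (2.1) also shows that $\omega_\Delta(q)$ increases as a real $q$ moves away from $K$ on either side.

## 3 Auxiliary filtering result

For a symmetric drift, the autocovariance of $Y$ is $(2Q)^{-1}e^{-|t|Q}$. A linear combination of sample autocovariances with coefficients $h_l$ therefore estimates the observed block of $f(Q)$, where
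$$f(q)=\frac1{2q}\sum_{l=0}^{\ell}h_le^{-l\Delta q}.\tag{3.1}$$
We want $f$ to be much larger at $q_*$ than on $K$, while $\sum h_l^2\le1$. The next result provides such filters. It allows a finite set $F$ of other isolated eigenvalues.

**Proposition 3.1.** Let $\Delta>0$, let $F\subset(0,\infty)$ be finite, and let $q_*>0$ lie outside $K\cup F$. For every $\omega'\in(0,\omega_\Delta)$, there are $r\in(0,1)$ and a finite product
$$B(\zeta)=\prod_k\Big(\frac{\zeta-x_k}{1-x_k\zeta}\Big)^2,\qquad x_k\in(0,1),$$
such that $B(e^{-\Delta q})\le r$ for real $q$ near $K\cup F$, and $B(e^{-\Delta q})\ge r^{1-\omega'}$ for real $q$ near $q_*$.

*Proof.* See Appendix B.1. ∎

## 4 Community detection algorithm: Methodology and optimality

### 4.1 Methodology

Suppose that $\Delta>0$ and $\tau>1+(1-\beta)/\omega_\Delta$. Choose $\omega'\in(0,\omega_\Delta)$ with $\tau>1+(1-\beta)/\omega'$, and take $B$ and $r$ from Proposition 3.1. A continuous record is first subsampled at a sufficiently small fixed mesh.

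**Algorithm 1.** *Input:* the observed components $X_0,X_\Delta,X_{2\Delta},\dots$

1. Let $n$ be the smallest integer with $r^n\le\sqrt{d/T}$. Let $h_0,\dots,h_\ell$ be the first Taylor coefficients of $B^n$ at zero.
2. With $N=\lfloor T/\Delta\rfloor-\ell$, compute $\widehat\Gamma_l=N^{-1}\sum_{k=0}^{N-1}X_{(k+l)\Delta}X_{k\Delta}^\top$ for $l\le\ell$.
3. Form $\widehat M=\frac12\sum_{l\le\ell}h_l(\widehat\Gamma_l+\widehat\Gamma_l^\top)$, and let $\widehat u$ be a unit eigenvector for its largest eigenvalue.

*Output:* the labels $\widehat z_j=\operatorname{sign}\widehat u_j$.

For $m=2$, the algorithm places the two nodes in the same community when $\widehat M_{12}>0$.

### 4.2 Theory

The first result uses no distributional assumption on the network.

**Theorem 4.1 (two components of a symmetric network).** Let $\Delta,K,F,q_*$ be as in Proposition 3.1. Let $Q$ be a sequence of deterministic symmetric matrices with a simple eigenvalue $q_\circ\to q_*$ and unit eigenvector $u$. Suppose that all other eigenvalues lie within $o(1)$ of $K\cup F$. Let the components of $L$ be independent copies of a fixed centred Lévy process with unit variance and finite fourth moment.

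Observe two distinct components $i,j$ of the stationary solution, chosen uniformly at random, at mesh $\Delta$ over a span $T=d^\tau$. If $\tau>1+1/\omega_\Delta$, then Algorithm 1, with $f$ as in (3.1), satisfies $f(q_\circ)>0$ for large $d$ and
$$\widehat M_{12}/f(q_\circ)=u_iu_j+o_{\mathbb P}(1/d).$$

*Proof.* See Appendix B.1. ∎

**Example 4.1 (bounded degree).** Let $a\ge2$ be even and $b\ge1$. Take the multigraph with two vertices, $a/2$ loops at each vertex, and $b$ edges between them. Let $A$ be the adjacency matrix of a uniform random lift with $d$ vertices. Every node has $a$ neighbours in its own community and $b$ in the other, as in Brito et al. (2016).

The normalisation of Norlyk and Veraart gives $Q=\psi_1I+\psi_2A/(2a+2b)$, with $\psi_1>\psi_2>0$. We have $A\mathbf 1=(a+b)\mathbf 1$ and $Az=(a-b)z$. W.h.p. all other eigenvalues of $A$ have modulus at most $2\sqrt{a+b-1}+o(1)$ (Bordenave and Collins, 2019). If $(a-b)^2>4(a+b-1)$, Theorem 4.1 applies with $u=z/\sqrt d$. Two trajectories of polynomial length then determine $z_iz_j$ with probability tending to one.

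We now return to the Gaussian model. Define
$$R_d=\inf_{\widehat s}\ \mathbb P(\widehat s\ne z_1z_2),\qquad p_\lambda=\Phi\big(-\sqrt{\lambda^2-1}\big),$$
where the infimum is over all functions of the observations. The number $p_\lambda$ is the limiting misclassification proportion of spectral clustering applied to the true drift, that is, of $\operatorname{sign}u$.

**Theorem 4.2 (the exact exponent).** Consider the Gaussian SBOU process under Assumptions 2.1 and 2.2, and put
$$\tau_*=1+\frac{1-\beta}{\omega_\Delta}.$$

1. If $\tau<\tau_*$, then $R_d\to1/2$. This remains true if $z_2,\dots,z_d$ are revealed.
2. If $\tau>\tau_*$, then Algorithm 1 satisfies $\mathbb P(\widehat z_1\widehat z_2\ne z_1z_2)\to2p_\lambda(1-p_\lambda)$.
3. We always have $\liminf R_d\ge2p_\lambda(1-p_\lambda)$, even if the components in $S$ are observed continuously on $[0,\infty)$.

*Proof.* See Appendices B.1 to B.3. ∎

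**Corollary 4.1.** Suppose in addition that $m\to\infty$. Consider the proportion of nodes in $S$ that are misclassified, up to a global change of sign. Its smallest expected value tends to $1/2$ if $\tau<\tau_*$, and to $p_\lambda$ if $\tau>\tau_*$.

*Proof.* See Appendix B.4. ∎

## 5 Choosing the mesh and assessing signal strength

**Proposition 5.1.** Grant Assumption 2.1, and write $K=[a,b]$.

1. For every $\Delta>0$, we have $0<\omega_\Delta<\omega_0<1$. Moreover, $\omega_\Delta\to\omega_0$ as $\Delta\to0$.
2. Let $\rho(x)=|(a^2-x^2)(b^2-x^2)|^{-1/2}$, and let $q_e$ be the endpoint of $K$ nearest to $q_*$. Then
$$\omega_0=\Big|\int_{q_e}^{q_*}\rho(x)\,dx\Big|\Big/\int_0^a\rho(x)\,dx .$$
For fixed $\psi_1,\psi_2$, the ratio $\omega_0/(\lambda-1)$ has a positive finite limit as $\lambda\downarrow1$.

*Proof.* See Appendix B.4. ∎

Fix $\Delta>0$ and take
$$1+(1-\beta)/\omega_0<\tau<1+(1-\beta)/\omega_\Delta .$$
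At mesh $\Delta$, the data are then asymptotically useless for clustering. At a sufficiently small fixed mesh, the same span gives optimal accuracy, although the number of observations has grown by only a constant factor.

The sign of the network effect also matters. Let $\psi_1=3$, $\lambda=2$, $m=2$ and $\Delta=0$. Then $\tau_*\approx2.49$ for $\psi_2=-1$, and $\tau_*\approx4.62$ for $\psi_2=1$. The attainable accuracy is the same in both cases.

## 6 Conclusion

In the undirected Gaussian SBOU model, partial observation leaves the detection threshold unchanged. It raises the necessary time span to $d^{1+o(1)}(d/m)^{1/\omega_\Delta}$. One harmonic measure accounts for the signal strength, the mean reversion and the mesh.

We do not treat the critical case $\tau=\tau_*$. Our lower bounds use Brownian noise and the rotational invariance of the Gaussian weights. For sparse networks and for Lévy noise, we prove only the upper bound of Theorem 4.1. Directed networks remain open.

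# Supplementary material

## A Helpful lemmas

We use two standard facts (Vershynin, 2018). The first is the Hanson–Wright inequality. For a standard Gaussian vector $\gamma$ and a symmetric matrix $M$,
$$\mathbb P\big(|\gamma^\top M\gamma-\operatorname{tr}M|>C(\|M\|_F\sqrt y+\|M\|y)\big)\le2e^{-y}.\tag{A.1}$$
The second is that the unit sphere of $\mathbb R^k$ has a net of at most $9^k$ points on which $\|M\|\le2\max_x|x^\top Mx|$ for every symmetric $M$.

### A.1 The network

**Lemma A.1.** Let $J=\lambda_dvv^\top+W$, where $v$ is a unit vector and $\lambda_d\to\lambda>1$. Let $x_1\ge\dots\ge x_d$ be its eigenvalues, with unit eigenvectors $u^1=u,u^2,\dots,u^d$.

1. In probability, $x_1\to\lambda+1/\lambda$ and $\langle u,v\rangle^2\to1-\lambda^{-2}$.
2. W.h.p., $|x_k|\le2+d^{-1/3}$ for all $k\ge2$, and the empirical distribution of these eigenvalues is within $d^{-1/2}$ of the semicircle law in Kolmogorov distance.
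3. For every $\varepsilon>0$, w.h.p. $\max_{k\ge2}\langle u^k,v\rangle^2\le d^{\varepsilon-1}$.

*Proof.* Part 1 is in Benaych-Georges and Nadakuditi (2011). Replacing $\lambda$ by $\lambda_d$ changes $J$ by $o(1)$ in norm, which affects neither limit. Part 2 follows from interlacing and the rigidity of the eigenvalues of $W$ (Erdős et al., 2012).

For part 3, let $\varepsilon<1$ and $\eta=d^{\varepsilon/2-1}$, and put $s(\zeta)=v^\top(W-\zeta)^{-1}v$. By the isotropic semicircle law (Knowles and Yin, 2013), w.h.p. $s(x+i\eta)$ differs by $o(1)$ from the Stieltjes transform of the semicircle law, uniformly in $|x|\le3$. The modulus of that transform tends to one near $[-2,2]$. Since $\lambda>1$, the quantity
$$v^\top(J-\zeta)^{-1}v=\frac{s(\zeta)}{1+\lambda_ds(\zeta)}$$
is bounded at $\zeta=x_k+i\eta$ for $k\ge2$. Its imaginary part there is at least $\langle u^k,v\rangle^2/\eta$. ∎

Let $U_0=1,U_1,\dots$ be the orthonormal polynomials of the semicircle law, so that $U_a(2\cos\theta)=\sin((a+1)\theta)/\sin\theta$. Then
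$$|U_a(x)|+|U_a'(x)|\lesssim1\qquad\text{for }a\le\ell,\ |x|\le2+d^{-1/3}.\tag{A.2}$$

**Lemma A.2.** Fix $v$ and a $d\times m$ frame $E$, with $m$ as in Assumption 2.2 and $|E^\top v|^2\le Cm/d$. Condition on eigenvalues of $J$ that satisfy Lemma A.1(2). Each of the following holds with overwhelming probability, uniformly in $E$ and the eigenvalues.

1. $|E^\top u|\lesssim\sqrt{m/d}$, and $|E^\top PU_a(J)v|\lesssim\sqrt{m/d}$ for all $a\le\ell$.
2. For a given function $f$, there is a scalar $\alpha$ with $\|E^\top Pf(Q)E-\alpha I\|\lesssim\|Pf(Q)\|\sqrt{m/d}$.
3. For all $c_0,\dots,c_\ell\in\mathbb R^m$,
$$\Big|\sum_{a=0}^\ell PU_a(J)Ec_a\Big|^2\ge\frac14\sum_{a=0}^\ell|c_a|^2 .$$

*Proof.* Let $O$ be an independent uniform orthogonal matrix that fixes $v$. Then $O^\top JO$ has the law of $J$. We may therefore fix $J$ and replace $E$ by $OE$.

Put $y=E^\top v$. Let $G$ be a $d\times m$ standard Gaussian matrix, and let $\widetilde G=(I-vv^\top)G$. In law,
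$$OE=vy^\top+\widetilde G(\widetilde G^\top\widetilde G)^{-1/2}(I-yy^\top)^{1/2}=d^{-1/2}GV+vb^\top,$$
where $V=\sqrt d\,(\widetilde G^\top\widetilde G)^{-1/2}(I-yy^\top)^{1/2}$ and $b=y-d^{-1/2}V^\top G^\top v$.

For a fixed vector $x$ and a fixed symmetric $M$, (A.1) and a net give, with overwhelming probability,
$$|G^\top x|\lesssim\sqrt m\,|x|,\qquad\|G^\top MG-(\operatorname{tr}M)I\|\lesssim\|M\|\sqrt{md}.$$
In particular, $\|V-I\|+|b|\lesssim\sqrt{m/d}$. Together with (A.2), these bounds prove parts 1 and 2.

For part 3, fix coefficients with $\sum|c_a|^2=1$. The variable $d^{-1}|\sum_aPU_a(J)Gc_a|^2$ is a weighted sum of independent $\chi_1^2$ variables, with weights
$$d^{-1}\Big|\sum_aU_a(x_k)c_a\Big|^2,\qquad k\ge2 .$$
By (A.2), each weight is $\lesssim1/d$. By (A.2) and Lemma A.1(2), the weights sum to $1+o(1)$. By (A.1), the variable is within $1/8$ of one, except with probability $2\exp(-cd/\log^Cd)$.

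The net has at most $9^{m(\ell+1)}$ points, and $\beta<1$. So with overwhelming probability the variable is at least $3/4$ for all unit coefficient vectors. Restoring $V$ and $b$ changes its square root by $o(1)$. ∎

### A.2 The observations

Fix a compact interval $\mathcal I\subset(0,\infty)$ whose interior contains $K\cup\{q_*\}$. Define a measure $\mu$ and functions $\phi_t$ as follows.

- If $\Delta>0$, then $\mu$ is counting measure on $\{0,\Delta,2\Delta,\dots\}$ and $\phi_t(q)=e^{-tq}/q$.
- If $\Delta=0$, then $\mu$ is Lebesgue measure on $[0,\infty)$ and $\phi_t(q)=(1-q^2)e^{-tq}/q$.

For real $h\in L^2(\mu)$, with norm $\|h\|$, put
$$f_h(q)=\int h(t)\phi_t(q)\,\mu(dt).$$
This function is analytic in the right half-plane, and it is bounded by $C\|h\|$ on each compact subset.

**Lemma A.3.** Let $Q$ be deterministic and symmetric, with spectrum in $\mathcal I$. Let $L$ be a standard Brownian motion and $T\ge1$. Let the first column of a frame $E$ move with velocity $\dot e$, where $E^\top\dot e=0$, and keep the other columns fixed. Consider the probability that the values of $E^\top Y$ at finitely many observation times lie in a given set. Its derivative has modulus at most
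$$C\sqrt T\Big(\int|E^\top\phi_t(Q)\dot e|^2\,\mu(dt)\Big)^{1/2},$$
where $C$ depends only on $\mathcal I$ and $\Delta$.

*Proof.* Let $\Gamma$ be the covariance matrix of the sample. By Cauchy–Schwarz, the squared derivative is at most the Fisher information $\frac12\|\Gamma^{-1/2}\dot\Gamma\Gamma^{-1/2}\|_F^2$.

The spectral density of $E^\top Y$ is proportional to $E^\top(Q^2+x^2)^{-1}E\succeq c(1+x^2)^{-1}I$. Hence $\Gamma\succeq c\,\Gamma_0\otimes I_m$, where $\Gamma_0=(e^{-|s-t|}/2)_{s,t}$. The information is therefore at most
$$C\sum_{j=1}^m\big\|\Gamma_0^{-1/2}\,(k_j(s-t))_{s,t}\,\Gamma_0^{-1/2}\big\|_F^2,\qquad k_j(t)=\dot e^\top(2Q)^{-1}e^{-|t|Q}E_j .\tag{A.3}$$

If $\Delta>0$, then $\Gamma_0\succeq cI$ and each lag occurs at most $CT$ times. This gives the claim.

Let $\Delta=0$. Since $\dot e\perp E_j$, the derivative $k_j'$ has no jump at zero, so $k_j\in H^2(\mathbb R)$. The kernel $e^{-|s-t|}/2$ is the reproducing kernel of $H^1[0,T]$ with squared norm
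$$\int_0^T(\varphi^2+\varphi'^2)+\varphi(0)^2+\varphi(T)^2 .$$
For $T\ge1$, this norm is uniformly equivalent to the usual one. The $j$th Frobenius norm in (A.3) is the norm of an orthogonal projection of $k_j(s-t)$ in the tensor square of this space. Its square is therefore at most
$$CT\int_{\mathbb R}(k_j^2+2k_j'^2+k_j''^2)=CT\int_{\mathbb R}(k_j-k_j'')^2 .$$
Finally, $k_j(t)-k_j''(t)=\frac12\dot e^\top\phi_{|t|}(Q)E_j$. ∎

**Lemma A.4.** For every $\omega''>\omega_\Delta$, there are a constant $C$ and a real neighbourhood of $q_*$ on which
$$\kappa|f_h(q)-\alpha|\le C\kappa^{\omega''}\Big(\kappa\max_K|f_h-\alpha|+\|h\|\Big)$$
for all $h\in L^2(\mu)$, $\alpha\in\mathbb R$ and $\kappa\ge1$.

*Proof.* By homogeneity, we may suppose that the bracket equals one. Then $|\alpha|\le C$. Fix a small $\eta>0$, on which constants may depend.

A Brownian motion started on the line $\operatorname{Re}q=\eta$ reaches $K_\Delta$ before the imaginary axis with probability at most $\eta/\min K$. The two-constants theorem (Ransford, 1995) thus gives the following. If $G$ is analytic with $|G|\le C$ on $\{\operatorname{Re}q\ge\eta\}$, and $|G|\le C\varepsilon$ on $K_\Delta$ for some $\varepsilon\le1$, then
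$$|G(q)|\le C\varepsilon^{\,1-\omega_\Delta(q)-\eta/\min K}.\tag{A.4}$$

For $\Delta=0$, apply (A.4) to $(f_h(q)-\alpha)/(1+q)$ with $\varepsilon=1/\kappa$. The claim follows for small $\eta$, by continuity of $\omega_0(\cdot)$.

For $\Delta>0$, put
$$G(q)=q\,(f_h(q)-\alpha)=\sum_th(t)e^{-tq}-\alpha q .$$
This function need not be periodic. Its derivative, however, has period $2\pi i/\Delta$ and is bounded by $C$ on $\{\operatorname{Re}q\ge\eta\}$.

We have $|G|\le C/\kappa$ on $K$, and $|G|\le C$ on a fixed disc around $K$. The two-constants theorem in that disc gives $|G|\le C\kappa^{\eta-1}$ on a small complex neighbourhood of $K$. By Cauchy's estimate, $|G'|\le C\kappa^{\eta-1}$ on $K$, and hence on $K_\Delta$.

Now apply (A.4) to $G'$, and use the monotonicity noted after (2.1). For small $\eta$ and $q$ near $q_*$, we get $|G'|\le C\kappa^{\omega''-1}$ on the real segment from $K$ to $q$. Integrating along this segment completes the proof. ∎

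## B Proofs

### B.1 The upper bounds

*Proof of Proposition 3.1.* Let $|\nu|$ be the mass of the measure in (2.1). Choose points of $\widetilde K$ such that $\nu_N=(|\nu|/N)\sum_{k\le N}\delta_{x_k}$ converges weakly to $\nu$. Let $B_N$ be the product in the statement, formed from these points and the points of $e^{-\Delta F}$. Put
$$V_N=-\frac{|\nu|}{2N}\log B_N .$$
The kernel in (2.1) is continuous in $x\in\widetilde K$ when $\zeta=e^{-\Delta q_*}$. Hence $V_N(e^{-\Delta q_*})\to1-\omega_\Delta$.

Next, truncate this nonnegative kernel at height $M$. The truncated potentials of $\nu_N$ converge uniformly on $\widetilde K$ to that of $\nu$. By Dini's theorem, the latter increases uniformly to one on $\widetilde K$ as $M\to\infty$. Hence $\liminf_N\min_{\widetilde K}V_N\ge1$.

Choose $\varepsilon>0$ with $1-\omega_\Delta<(1-\varepsilon)(1-\omega')$, and put $r=\exp(-2N(1-\varepsilon)/|\nu|)$. For a large fixed $N$, both required inequalities hold strictly, on $K\cup F$ and at $q_*$ respectively. By continuity, they hold on neighbourhoods. ∎

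We now record the properties of the filter in Algorithm 1. Since $|B|=1$ on the unit circle, the Taylor coefficients of $B^n$ satisfy $\sum h_l^2=1$. Hence $\sum_{l\le\ell}|h_l|\lesssim1$.

Since $B$ is analytic on a larger disc, $|h_l|\le C^ne^{-cl}$. As $n=O(\log d)$, the sum of $|h_l|$ over $l>\ell$ is smaller than any power of $d$. So, whenever the eigenvalues of $Q$ lie in the neighbourhoods of Proposition 3.1,
$$\|Pf(Q)\|\le C\sqrt{d/T},\qquad f(q_\circ)\ge c\sqrt{d/T}\,(T/d)^{\omega'/2}.\tag{B.1}$$

*Proof of Theorem 4.1.* Given $i$ and $j$, the mean of $\widehat M_{12}$ is $f(q_\circ)u_iu_j+[Pf(Q)]_{ij}$. Averaging over the pair and using (B.1),
$$\mathbb E\,[Pf(Q)]_{ij}^2\le\frac{\|Pf(Q)\|_F^2}{d(d-1)}\le\frac CT .$$

Covariances of components of $Y$ at lag $t$ are bounded by $Ce^{-c|t|}$. The joint cumulant of $Y^{(i_1)}_{t_1},\dots,Y^{(i_4)}_{t_4}$ is a fixed constant times
$$\int_{-\infty}^{\min t_a}\sum_{k=1}^d\prod_{a=1}^4\big[e^{-(t_a-s)Q}\big]_{i_ak}\,ds .$$
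The sum is bounded by the product of the Euclidean norms of the four rows. So the cumulant is at most $Ce^{-c(\max t_a-\min t_a)}$ in modulus.

It follows that each entry of $\widehat\Gamma_l$ has conditional variance at most $C/T$, uniformly in $l$. Therefore
$$\mathbb E\big(\widehat M_{12}-f(q_\circ)u_iu_j\big)^2\lesssim1/T .$$
By (B.1), the mean square error of $\widehat M_{12}/f(q_\circ)$ is $\lesssim d^{-1}(T/d)^{-\omega'}$. This is $o(d^{-2})$, because $(\tau-1)\omega'>1$. ∎

*Proof of Theorem 4.2(2).* By Proposition 5.1(1), it suffices to treat $\Delta>0$.

Condition on $J$. For a unit vector $x$, the Gaussian sequence $(x^\top X_{k\Delta})_k$ has a covariance matrix of norm at most $C$. The statistic $x^\top\widehat Mx$ is a quadratic form in this sequence. Its matrix has operator norm $\lesssim1/T$ and Frobenius norm $\lesssim T^{-1/2}$. By (A.1) and a net, w.h.p.
$$\|\widehat M-[f(Q)]_{SS}\|\lesssim\sqrt{m/T}.$$
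By Lemma A.2(2) and (B.1), there is a scalar $\alpha$ with $\|[Pf(Q)]_{SS}-\alpha I\|\lesssim\sqrt{m/T}$. Hence
$$\widehat M=\alpha I+f(q_\circ)\,(u_Su_S^\top+\mathcal E),\qquad\|\mathcal E\|\lesssim\sqrt{m/d}\,(T/d)^{-\omega'/2}.\tag{B.2}$$
Since $(\tau-1)\omega'>1-\beta$, this gives $\|\mathcal E\|=o_{\mathbb P}(m/d)$.

Choose the sign of $u$ so that $\langle u,v\rangle\ge0$. By rotational invariance, the component of $u$ orthogonal to $v$ has a uniform direction. By Lemma A.1(1), there is a standard Gaussian vector $\gamma$, independent of $z$, such that
$$\sqrt d\,u_j=\sqrt{1-\lambda^{-2}}\,z_j+\lambda^{-1}\gamma_j+o_{\mathbb P}(1).\tag{B.3}$$
This holds for each fixed $j$, and the vector of errors over $S$ has norm $o_{\mathbb P}(\sqrt m)$. In particular, $d|u_S|^2/m$ is bounded away from zero and infinity in probability.

Choose the sign of $\widehat u$ so that $\langle\widehat u,u_S\rangle\ge0$. By (B.2) and the Davis–Kahan theorem, $\widehat u-u_S/|u_S|\to0$ in probability, and hence in $L^2$. By exchangeability,
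$$\sqrt m\,\big(\widehat u_j-u_j/|u_S|\big)\to0\quad\text{in }L^2,\qquad j=1,2 .$$
With (B.3), this gives $\widehat z_j=\operatorname{sign}u_j$ w.h.p. Again by (B.3), the events $\{\operatorname{sign}u_j\ne z_j\}$ for $j=1,2$ are asymptotically independent, each with limiting probability $p_\lambda$. ∎

### B.2 Proof of Theorem 4.2(1)

A longer record contains a shorter one, so we may assume that $1<\tau<\tau_*$. Choose $\omega''>\omega_\Delta$ with $(\tau-1)\omega''<1-\beta$, and put
$$\kappa=\sqrt{T/d},\qquad\vartheta=\kappa^{\omega''}\sqrt{m/d}.$$
Then $\sqrt{m/d}\le\vartheta\le d^{-c}$ for large $d$.

Fix $z_2,\dots,z_d$. We show that the laws of the data under $z_1=1$ and $z_1=-1$ are $o(1)$ apart in total variation, uniformly in these labels.

**Step 1: moving the sensor instead of the label.** By rotational invariance, the law of the data depends on the unit vector $v$ only through $v_S$. Let $\overline{\mathbb P}_y$ be this law when $v_1=y/\sqrt d$ and $v_j=z_j/\sqrt d$ for $2\le j\le m$.

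For two unit vectors $v,v'$, the Kullback–Leibler divergence between the laws of $J$ is $\frac14d\lambda^2\|vv^\top-v'v'^\top\|_F^2$. Taking their hidden parts parallel and using Pinsker's inequality gives
$$\|\overline{\mathbb P}_y-\overline{\mathbb P}_{y'}\|_{TV}\le C|y-y'|\qquad\text{for }|y|,|y'|\le2 .\tag{B.4}$$

From now on, $v$ is the vector with $z_1=1$. Let $\mathcal H=\{x\in\mathbb R^d:x_2=\dots=x_m=0\}$, and let $\bar v$ be the normalised projection of $v$ onto $\mathcal H$. For $g\in\mathcal H\setminus\{0\}$, put
$$e=g/|g|,\qquad E=(e,\mathbf e_2,\dots,\mathbf e_m),\qquad\Pi=I-EE^\top,$$
where the $\mathbf e_j$ are coordinate vectors. The range of $\Pi$ lies in $\mathcal H$. After averaging over $W$, the observations of $E^\top Y$ have law $\overline{\mathbb P}_y$ with $y=\sqrt d\,\langle e,v\rangle$.

Let $\gamma$ be an independent standard Gaussian vector in $\mathcal H$, and let $\sigma=1/\log d$. For $t\in[-1,1]$, take
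$$g=g_t=t\bar v+D\gamma,\qquad D=I-(1-\sigma)\bar v\bar v^\top .$$
Then $\sqrt d\,\langle e,v\rangle\to t$ in probability.

Fix a set of outcomes that involves finitely many observation times. Let $\Lambda(g)$ be its probability for $E^\top Y$, given $J$. Let $\mathcal G$ be the event that Lemma A.1(2) holds, that the spectrum of $Q$ lies in $\mathcal I$, and that $q_\circ$ lies in the neighbourhood of Lemma A.4. This event depends only on the eigenvalues, and $\mathbb P(\mathcal G)\to1$.

Total variation is a supremum over sets of the above kind. By (B.4), it therefore suffices to prove that
$$\Big|\frac d{dt}\mathbb E[\mathbf 1_{\mathcal G}\Lambda(g_t)]\Big|=\big|\mathbb E[\mathbf 1_{\mathcal G}\langle\nabla\Lambda(g_t),\bar v\rangle]\big|\lesssim\vartheta,\tag{B.5}$$
uniformly in $t$ and in the set. We work on $\mathcal G$ for the rest of the proof.

**Step 2: an operator that controls the information.** Truncate the Chebyshev expansion of $f_h$ on $\mathcal I$ at degree $\ell$. By analyticity, the error on $\mathcal I$ is at most $Ce^{-c\ell}\|h\|$, and $e^{-c\ell}$ is smaller than any power of $d$. Write the truncation as
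$$c_0(h)+\widetilde f_h(q),\qquad\widetilde f_h(q)=\sum_{a=1}^\ell c_a(h)\,U_a\Big(\frac{q-\psi_1}{\psi_2}\Big).$$
The $c_a(h)$ are deterministic linear functionals of $h$.

For $\mathbf h=(h_1,\dots,h_m)\in L^2(\mu)^m$, put $c_a=(c_a(h_j))_{j\le m}$ and define
$$s(\mathbf h)=\kappa\sum_{j=1}^m\widetilde f_{h_j}(Q)E_j=\kappa\sum_{a=1}^\ell U_a(J)Ec_a,\qquad\mathcal A\mathbf h=\Pi s(\mathbf h).$$
The operator $\mathcal A$ maps into $\mathcal H$ and has rank at most $m\ell$. We also put
$$\|\mathbf h\|_{\mathcal A}^2=\|\mathbf h\|^2+|\mathcal A\mathbf h|^2 .$$

If $g$ moves in a direction $x\in\mathcal H$, then $\dot e=\Pi x/|g|$. The square root of the integral in Lemma A.3 equals
$$\sup_{\|\mathbf h\|\le1}\ \sum_j\langle\dot e,f_{h_j}(Q)E_j\rangle .$$
The constants $c_0(h_j)$ do not contribute, because $\dot e\perp E_j$. Hence
$$|\langle\nabla\Lambda(g),x\rangle|\le\frac{C\sqrt d}{|g|}\big(\|\mathcal A^*x\|+d^{-1}|x|\big).\tag{B.6}$$

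**Step 3: estimates for $\mathcal A$.** With overwhelming probability, $|g|\ge\sqrt d/2$ and $|E^\top v|^2\le Cm/d$. Lemma A.2 then applies conditionally on $g$. Let $\mathcal G'$ be the event that these two bounds and Lemma A.2(1) and (3) hold. In this step and the next, we work on $\mathcal G\cap\mathcal G'$.

The vector $\mathcal A\mathbf h$ differs from $s(\mathbf h)$ by a combination of the columns of $E$. Treat this difference as the term $a=0$ in Lemma A.2(3). This gives
$$\kappa^2\sum_{a=1}^\ell|c_a|^2\le4\|\mathbf h\|_{\mathcal A}^2 .\tag{B.7}$$
By (A.2), it follows that $\kappa^2\sum_j\max_K\widetilde f_{h_j}^{\,2}\lesssim\|\mathbf h\|_{\mathcal A}^2$. Lemma A.4, applied with $\alpha=c_0(h_j)$, then gives
$$\kappa^2\sum_j\widetilde f_{h_j}(q_\circ)^2\lesssim\kappa^{2\omega''}\|\mathbf h\|_{\mathcal A}^2=\frac{\vartheta^2d}m\|\mathbf h\|_{\mathcal A}^2 .\tag{B.8}$$
From (A.2), (B.7) and (B.8),
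$$\kappa\|\widetilde f_{h_1}(Q)\|\lesssim\vartheta\sqrt d\,\|\mathbf h\|_{\mathcal A},\qquad\kappa\|\widetilde f_{h_1}(Q)\|_F\lesssim\sqrt d\,\|\mathbf h\|_{\mathcal A}.\tag{B.9}$$

Now separate the community eigenvector from the bulk:
$$s(\mathbf h)=\kappa\sum_j\widetilde f_{h_j}(q_\circ)\langle u,E_j\rangle\,u+\kappa\sum_{a=1}^\ell PU_a(J)Ec_a .$$
By (B.8) and Lemma A.2(1), the first term has norm $\lesssim\vartheta\|\mathbf h\|_{\mathcal A}$. By (A.2) and (B.7), the second has norm $\lesssim\|\mathbf h\|_{\mathcal A}$.

The vector $\Pi\bar v$ is a bounded multiple of $v-EE^\top v$. Lemma A.2(1) and the bound on $|E^\top v|$ therefore give $|E^\top PU_a(J)\Pi\bar v|\lesssim\sqrt{m/d}$. So the inner product of the second term with $\Pi\bar v$ is $\lesssim\sqrt{m/d}\,\|\mathbf h\|_{\mathcal A}$ in modulus. We conclude that
$$|s(\mathbf h)|\lesssim\|\mathbf h\|_{\mathcal A},\qquad|\langle\bar v,\mathcal A\mathbf h\rangle|\lesssim\vartheta\,\|\mathbf h\|_{\mathcal A}.\tag{B.10}$$

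**Step 4: splitting the direction.** For every $g\ne0$, define
$$w=(I+\mathcal A\mathcal A^*)^{-1}\bar v,\qquad\mathbf h_*=\mathcal A^*w,\qquad\xi=\bar v-w=\mathcal A\mathbf h_* .$$
We always have $|w|\le1$ and $|\xi|\le1$. Moreover,
$$\|\mathbf h_*\|_{\mathcal A}^2=\langle w,\xi\rangle+|\xi|^2=\langle\bar v,\mathcal A\mathbf h_*\rangle .$$
By (B.10), this gives $\|\mathbf h_*\|_{\mathcal A}\lesssim\vartheta$, that is,
$$\|\mathcal A^*w\|+|\xi|\lesssim\vartheta .\tag{B.11}$$

We also need the Jacobian $\nabla\xi$ with respect to $g$. Let a dot denote the derivative in a direction $x\in\mathcal H$. Then
$$\dot\xi=(I+\mathcal A\mathcal A^*)^{-1}\dot{\mathcal A}\mathbf h_*+(I+\mathcal A\mathcal A^*)^{-1}\mathcal A\dot{\mathcal A}^*w,\tag{B.12}$$
where, with $\dot e=\Pi x/|g|$,
$$\dot{\mathcal A}\mathbf h=\kappa\,\Pi\widetilde f_{h_1}(Q)\dot e-\langle e,s(\mathbf h)\rangle\,\dot e-\langle\dot e,s(\mathbf h)\rangle\,e .$$

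By (B.9) and (B.10), the linear map $x\mapsto\dot{\mathcal A}\mathbf h$ has Frobenius norm at most
$$|g|^{-1}\big(\kappa\|\widetilde f_{h_1}(Q)\|_F+2\sqrt d\,|s(\mathbf h)|\big)\lesssim\|\mathbf h\|_{\mathcal A}.$$
So the first term of (B.12), as a map of $x$, has Frobenius norm $\lesssim\vartheta$.

For the second term, we pass to the adjoint. Given $x'\in\mathcal H$, put $\mathbf h=\mathcal A^*(I+\mathcal A\mathcal A^*)^{-1}x'$. As above, $\|\mathbf h\|_{\mathcal A}^2=\langle x',\mathcal A\mathbf h\rangle$, so $\|\mathbf h\|_{\mathcal A}\le|x'|$. The inner product of the second term with $x'$ is $\langle w,\dot{\mathcal A}\mathbf h\rangle$. The adjoint therefore sends $x'$ to
$$\frac{\kappa\,\Pi\widetilde f_{h_1}(Q)\Pi w}{|g|}-\frac{\langle e,s(\mathbf h)\rangle\,\Pi w}{|g|}-\frac{\langle w,e\rangle\,\mathcal A\mathbf h}{|g|}.$$
These three linear maps of $x'$ have ranks at most $\ell$, $1$ and $m\ell$. By (B.9) and (B.10), their operator norms are $\lesssim\vartheta$, $\lesssim d^{-1/2}$ and $\lesssim d^{-1/2}$. Since $\sqrt{m/d}\le\vartheta$, we obtain
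$$\|\nabla\xi\|_F\lesssim\vartheta .\tag{B.13}$$

**Step 5: integration by parts.** On all of $\mathcal G$, we have $\|\widetilde f_h(Q)\|\le C\|h\|$. Hence $\|\nabla\xi\|_F\le d^C/|g|$, by (B.12). Also $\|\mathcal A^*w\|\le1$. The variable $|g|^2$ dominates a $\chi^2_{d-m}$ variable, so $\mathbb E|g|^{-4}\le C$.

The probability of $\mathcal G\setminus\mathcal G'$ is smaller than any power of $d$. By Cauchy–Schwarz, this event contributes negligibly to the expectations below.

Write $\bar v=w+\xi$ in (B.5). By (B.6) and (B.11),
$$\mathbb E\big[\mathbf 1_{\mathcal G}|\langle\nabla\Lambda,w\rangle|\big]\lesssim\vartheta .$$

For the part along $\xi$, we use Gaussian integration by parts (Nualart, 2006, Section 1.3). If a function $\varphi$ with $|\varphi|\le1$ and a vector field $V$ lie in the Gaussian Sobolev space $W^{1,2}$, then
$$|\mathbb E\langle\nabla\varphi(\gamma),V(\gamma)\rangle|=\big|\mathbb E\big[\varphi\,(\langle\gamma,V\rangle-\operatorname{div}V)\big]\big|\le\big(\mathbb E|V|^2+\mathbb E\|\nabla V\|_F^2\big)^{1/2}.$$
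Apply this, given $J$, to $\varphi(\gamma)=\Lambda(g_t)$ and $V(\gamma)=D^{-1}\xi(g_t)$. Both are bounded and smooth away from $g_t=0$, with gradients of order $1/|g_t|$ for fixed $d$. So they lie in $W^{1,2}$. Since $\|D\|\le1$ and $\|D^{-1}\|=\log d$, (B.11) and (B.13) give
$$\big|\mathbb E[\mathbf 1_{\mathcal G}\langle\nabla\Lambda,\xi\rangle]\big|\le\log d\,\Big(\mathbb E\big[\mathbf 1_{\mathcal G}(|\xi|^2+\|\nabla\xi\|_F^2)\big]\Big)^{1/2}\lesssim\vartheta .$$
This proves (B.5). ∎

### B.3 Proof of Theorem 4.2(3)

Let $H=\{m+1,\dots,d\}$. Reveal $z_3,\dots,z_d$ and $J_{HH}$. Let $y^1,y^2,\dots$ be unit eigenvectors of $J_{HH}$, in decreasing order of the eigenvalues. Put
$$\theta_k=\lambda\langle y^k,v_H\rangle,\qquad g^k=\sqrt d\,J_{SH}\,y^k .$$
Given the labels and $J_{HH}$, the vectors $g^k\sim N(\theta_kz_S,I_m)$ are independent of each other and of $J_{SS}$.

Lemma A.1 applies to $\sqrt{d/(d-m)}\,J_{HH}$. It gives, in probability,
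$$|\theta_1|\to\sqrt{\lambda^2-1},\qquad m\max_{k\ge2}\theta_k^2\to0 .$$
We also have $\sum_k\theta_k^2\le\lambda^2$.

An orthogonal change of the hidden coordinates does not affect the law of the observed process. This law is therefore determined by $J_{SS}$, the eigenvalues of $J_{HH}$, and the vectors $g^k$ up to sign. So we may replace the data by
$$J_{SS},\qquad g^1,\qquad(\epsilon_kg^k)_{k\ge2},$$
where the $\epsilon_k$ are independent uniform signs that are not revealed.

Consider the effect of flipping $z_1$. The divergence between the two laws of $J_{SS}$ is $O(m/d)$. The density of $\epsilon_kg^k$ at $x$ is proportional to $e^{-|x|^2/2}\cosh(\theta_k\langle z_S,x\rangle)$. By the addition formula, it equals
$$p_0(x)\,\big(1+z_1\eta(x)\big),\qquad\eta(x)=\tanh(\theta_kx_1)\tanh(\theta_k\Sigma),\qquad\Sigma=\sum_{j=2}^mz_jx_j .$$
Here $p_0$ is a probability density that does not depend on $z_1$. Under $p_0$, the variables $x_1$ and $\Sigma$ are independent, with second moments at most $1+\theta_k^2$ and $m+m^2\theta_k^2$.

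We have $(\sqrt{1+\eta}-\sqrt{1-\eta})^2\le2\eta^2$. When $m\theta_k^2\le1$, the squared Hellinger distance between the two densities is therefore at most $8m\theta_k^4$. Summing over $k\ge2$ gives at most $8\lambda^2m\max_{k\ge2}\theta_k^2$, which tends to zero. The same argument applies to $z_2$.

Thus, up to $o(1)$ in total variation, only the first two coordinates of $g^1$ depend on $(z_1,z_2)$. They are independent, with laws $N(\theta_1z_1,1)$ and $N(\theta_1z_2,1)$. The Bayes rule for $z_1z_2$ is the sign of their product. Its error is $2\Phi(-|\theta_1|)\Phi(|\theta_1|)$, which tends to $2p_\lambda(1-p_\lambda)$. ∎

### B.4 Remaining proofs

*Proof of Corollary 4.1.* An estimator with misclassification proportion $\mathcal M\le1/2$ errs on a fraction $2\mathcal M(1-\mathcal M)\,m/(m-1)$ of the products $z_iz_j$. By exchangeability, each product is estimated wrongly with probability at least $R_d$. Jensen's inequality gives
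$$2\,\mathbb E\mathcal M\,(1-\mathbb E\mathcal M)\ge(1-1/m)R_d .$$
Both lower bounds now follow from Theorem 4.2(1) and (3). For $\tau>\tau_*$, the proof of Theorem 4.2(2) shows that $\mathbb P(\widehat z_1\ne z_1)\to p_\lambda$, with the global sign chosen there. Exchangeability gives the matching upper bound. ∎

*Proof of Proposition 5.1.* With positive probability, a Brownian motion started at $q_*$ does each of the following:

- it reaches the imaginary axis while avoiding $K_\Delta$;
- it hits $K$ before the axis;
- it hits a nontrivial translate of $K$ in $K_\Delta$ and then the axis, while avoiding $K$.

This gives the strict inequalities. The path up to its first visit to the axis is almost surely bounded, and the translates move to infinity as $\Delta\to0$. Hence $\omega_\Delta\to\omega_0$.

For part 2, the Schwarz–Christoffel map
$$q\mapsto\int_0^q\big((a^2-x^2)(b^2-x^2)\big)^{-1/2}\,dx$$
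sends the first quadrant onto a rectangle of width $\int_0^a\rho$. The imaginary half-axis and $K$ go to the two vertical sides, where $\omega_0(\cdot)$ equals one and zero respectively. By symmetry about the real axis, its normal derivative vanishes on the horizontal sides. It is therefore an affine function of the horizontal coordinate, which gives the formula.

Finally, $|q_*-q_e|=|\psi_2|(\lambda-1)^2/\lambda$, and $\rho$ has an inverse square-root singularity at $q_e$. This gives the stated limit. ∎
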